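# Sharp Worst-Case Wasserstein Error of Score-based Generative Models under Continuous-Time Score Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bruno and Sabanis (2025) proved Wasserstein-2 bounds for Score-based Generative Models (SGMs) with semiconvex targets that hold for every stepsize $\gamma\in(0,1)$. They measure the squared score error $\varepsilon$ along the learned continuous-time process, and their discretization constant grows like $\exp(CT^{2\alpha+1})$, where $T$ is the horizon and $\alpha$ is the Hölder exponent of the network in time. We determine how far these bounds can be improved. For a fixed trained network, small $\gamma$, $\varepsilon\ge\gamma^4$ and dimension at least two, the worst-case error is, up to polynomial factors,
$$e^{-2T}+\gamma+\sqrt\varepsilon+(\gamma\varepsilon)^{\frac{\alpha}{2\alpha+1}}+\gamma^2\sqrt\varepsilon\,e^{LT},$$
where $L$ is the large-scale Lipschitz constant of the learned drift. An exponential factor is therefore unavoidable, but it multiplies only $\gamma^2\sqrt\varepsilon$. This term is attained for the standard Gaussian target by a smooth, time-independent gradient field. When the trained parameter is random with a bounded second moment, as their assumptions allow, the optimal discretization constant is $\exp(\Theta(T^{1+\alpha}))$, and we identify it up to a power of $T$. In that case no polynomial number of steps suffices.

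## 1 Introduction

Score-based Generative Models (Song et al., 2021) produce samples by discretizing a reverse-time diffusion whose drift contains a learned score. A convergence theorem for such a model must specify where the learned score is accurate. Bruno et al. (2025) and Bruno and Sabanis (2025) require accuracy along the *continuous-time* process driven by the learned score. This hypothesis does not refer to a grid, so the stepsize can be chosen after training.

The bounds of Bruno and Sabanis (2025) hold for all $\gamma\in(0,1)$, but the constant in front of the discretization error is super-exponential in $T$. There is good reason to suspect that this constant comes only from the proof. The exact reverse dynamics are stable, the learned dynamics are close to them by assumption, and Girsanov's theorem compares a diffusion with its Euler scheme at polynomial cost as long as the paths stay moderate. This leads to the following question.

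*If the learned score is Lipschitz and accurate along its own continuous-time dynamics, how small must the stepsize be?*

We answer it with matching upper and lower bounds.

For a fixed network, Theorem 2 gives the worst-case error as a sum of five terms. The main one is $\gamma^2\sqrt\varepsilon\,e^{LT}$. It imposes a stepsize restriction of order $\varepsilon^{-1/4}e^{-LT/2}$ even for bounded error, and even for Gaussian data. The lower bound uses a potential with a slightly bent channel, which the diffusion follows and the Euler scheme leaves. The upper bound shows that no admissible estimator does substantially worse.

For a random trained parameter, Theorem 4 shows that the exponent $T^{2\alpha+1}$ can be lowered to $T^{1+\alpha}$ and no further. Corollary 6 converts both theorems into exact asymptotics for the logarithm of the number of steps.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, $\mathcal L(X)$ for the law of $X$, $W_2$ for the Wasserstein distance of order two, and $e_1$ for the first coordinate vector. The letters $c,C$ denote positive constants that depend only on the structural constants of Section 3.1 and may change from line to line. We use the elementary bound $W_2(\mathcal L(X),\mathcal L(Y))\ge\|\varphi(X)\|-\|\varphi(Y)\|$ for 1-Lipschitz $\varphi$.

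## 2 Technical Background for the OU-based Sampler

The forward process is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB'_t$ with $X_0\sim\pi_{\mathsf D}$, and $p_t$ denotes its law and density. A family $s:[0,T]\times\mathbb R^M\times\mathbb R^d\to\mathbb R^d$ is trained on the loss
$$\theta\mapsto\mathbb E\int_0^T|\nabla\log p_t(X_t)-s(t,\theta,X_t)|^2\,\mathrm dt,\tag{1}$$
and training returns a parameter $\hat\theta$.

Throughout, $T\ge2$, the early stopping time is $\eta\in(0,1)$, and $\tau:=T-\eta=J\gamma$ with $J\in\mathbb N$ and $\gamma\in(0,1)$. Put $t_k=k\gamma$ and $\underline t=\gamma\lfloor t/\gamma\rfloor$. The exact drift, the learned drift and their difference are
$$b^*(t,x)=x+2\nabla\log p_{T-t}(x),\qquad b(t,x)=x+2s(T-t,\hat\theta,x),\qquad w=b-b^*.$$
Let $Y_0\sim\mathcal N(0,I_d)$, a Brownian motion $B$, and $\hat\theta$ be independent. Starting from $Y_0$, define
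$$\mathrm d\widetilde Y_t=b^*(t,\widetilde Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \mathrm dY^{\rm aux}_t=b(t,Y^{\rm aux}_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,$$
$$\mathrm d\widehat Y_t=b(\underline t,\widehat Y_{\underline t})\,\mathrm dt+\sqrt2\,\mathrm dB_t .$$
The Euler–Maruyama sampler outputs $\widehat Y_\tau$. We write $\Delta B_k=B_{t_{k+1}}-B_{t_k}$.

## 3 Worst-Case Wasserstein Analysis for SGMs

### 3.1 Assumptions

Fix the structural constants $K,R\ge0$, $\mu\in(0,1]$, $\alpha\in[\frac12,1]$, $\mathsf K_0\ge2$, $\mathsf K_1,\mathsf K_2,\varepsilon_{\rm AL}>0$ and $\mathsf K_3>1$. Let $\varepsilon\in(0,1]$.

**Assumption 1.** For some minimiser $\theta^*$ of (1) with $|\theta^*|\le\mathsf K_0$, we have $\mathbb E|\hat\theta-\theta^*|^2<\varepsilon_{\rm AL}$.

**Assumption 2.** The target is $\pi_{\mathsf D}=e^{-U}\mathrm dx$ with $U$ semiconvex and $\mathbb E|X_0|^2\le\mathsf K_0d$. For subgradients $\xi\in\partial U(x)$ and $\bar\xi\in\partial U(\bar x)$, the product $\langle\xi-\bar\xi,x-\bar x\rangle$ is at least $-K|x-\bar x|^2$ if $|x-\bar x|<R$, and at least $\mu|x-\bar x|^2$ otherwise.

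**Assumption 3.** The map $s$ is $C^1$ in $x$, $|s(0,0,0)|\le\mathsf K_0$, and
$$|s(t,\theta,x)-s(\bar t,\bar\theta,\bar x)|\le\mathsf K_1(1+|\theta|+|\bar\theta|)|t-\bar t|^\alpha+(1+t^\alpha+\bar t^\alpha)\big(\mathsf K_2|\theta-\bar\theta|+\mathsf K_3|x-\bar x|\big).$$

**Assumption 4.** $\displaystyle\mathbb E\int_0^\tau|\nabla\log p_{T-t}(Y_t^{\rm aux})-s(T-t,\hat\theta,Y_t^{\rm aux})|^2\,\mathrm dt<\varepsilon.$

**Remark 1.** These are Assumptions 1, 2, 3.a and 4 of Bruno and Sabanis (2025). The constant $\mathsf K_0$ bounds three quantities that enter their estimates. The conditions $\mu\le1<\mathsf K_3$ make the standard Gaussian and its score admissible.

Let $\mathcal E^{\rm rnd}$ be the supremum of $W_2(\mathcal L(\widehat Y_\tau),p_\eta)$ over all $(\pi_{\mathsf D},s,\hat\theta)$ satisfying Assumptions 1–4, for given $(d,T,\eta,\gamma,\varepsilon)$. Let $\mathcal E^{\rm det}\le\mathcal E^{\rm rnd}$ be the same supremum restricted to deterministic $\hat\theta$. The early stopping error $W_2(p_\eta,\pi_{\mathsf D})$ does not involve the sampler, and it vanishes for the standard Gaussian.

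Define
$$L=1+2\mathsf K_3,\qquad\ell(t)=L+4\mathsf K_3t^\alpha,\qquad\Lambda(T)=\int_0^T\ell(t)\,\mathrm dt=LT+\frac{4\mathsf K_3}{1+\alpha}T^{1+\alpha}.$$
Then $b(t,\cdot)$ is $\ell(T-t)$-Lipschitz. Put $\ell_j=\ell(T-t_j)$ and $G=\prod_{j<J}(1+\gamma\ell_j)$. From $\log(1+x)\ge x-x^2/2$ we get
$$(1+\gamma L)^J\ge ce^{LT}\ \text{ if }\gamma\le T^{-1},\qquad G\ge ce^{\Lambda(T)}\ \text{ if }\gamma\le T^{-3}.\tag2$$
For every $\gamma\in(0,1)$ we also have $G\ge(1+\gamma L)^J\ge e^\tau$.

### 3.2 Main Results – Matching Upper and Lower Bounds

The results of this section are proved in Appendix D.

**Theorem 2.** Let $n=T+\log(1/\gamma)$, $\bar n=n+d+1/\eta$, and
$$\mathcal R=e^{-2T}+\gamma+\sqrt\varepsilon+(\gamma\varepsilon)^{\frac\alpha{2\alpha+1}}+\gamma^2\sqrt\varepsilon\,(1+\gamma L)^J .$$

1. If $\gamma\le\bar n^{-C}$, then $\mathcal E^{\rm det}\le\bar n^{C}\,\mathcal R$.
2. If $d\ge2$, $\gamma\le c$ and $\varepsilon\ge\gamma^4$, then $\mathcal E^{\rm det}\ge c\,n^{-12}\,\mathcal R$.

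**Remark 3.** The second power of $\gamma$ in a first-order scheme has the following explanation, up to polynomial factors. Within distance $1/\gamma$ of the origin, the noise hides the discretization error, so no estimator can treat the scheme and the diffusion very differently. Assumption 4 allows a mass of only $\varepsilon\gamma^2$ to travel farther. On that mass the usual strong error $\gamma e^{LT}$ can occur, and it contributes $\sqrt{\varepsilon\gamma^2}\cdot\gamma e^{LT}$.

**Theorem 4.** For all $d\ge1$ and $\gamma\in(0,1)$,
$$c\min\big\{1,\;T^{-2}G\min(\gamma^\alpha,\sqrt\varepsilon)\big\}\le\mathcal E^{\rm rnd}\le C\Big(\sqrt d\,e^{-2T}+\sqrt\varepsilon+T^7e^{\Lambda(T)}\big(\gamma^\alpha+\sqrt d\,\gamma\big)\Big).$$

**Remark 5.** Suppose that $\mathcal E^{\rm rnd}\le C_2(T)+C_3(T)\sqrt\varepsilon+C_4(T)\gamma^\alpha$, with $C_2(T)\to0$ and $C_3(T)\le e^{CT}$. Taking $\gamma^\alpha=\sqrt\varepsilon\asymp T^2e^{-\Lambda(T)}$ in Theorem 4 gives $C_4(T)\ge cT^{-2}e^{\Lambda(T)}$ for large $T$. So $e^{\Lambda(T)}$ is the optimal discretization constant, up to a power of $T$.

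**Corollary 6.** Fix $d\ge2$, $\eta\in(0,1)$ and $\beta\in(1,2)$, and let $\varepsilon=\delta^{2\beta}$. Let $N^{\rm det}(\delta)$ and $N^{\rm rnd}(\delta)$ be the least $J$ for which some choice of $(T,\gamma)$ makes the corresponding worst-case error at most $\delta$. As $\delta\to0$,
$$\frac{\log N^{\rm det}(\delta)}{\log(1/\delta)}\longrightarrow\nu:=\max\Big\{1,\ 2+\frac1\alpha-2\beta,\ \frac{L+2-2\beta}4\Big\},$$
$$\log N^{\rm rnd}(\delta)\sim\frac{4\mathsf K_3}{\alpha(1+\alpha)}\Big(\frac12\log\frac1\delta\Big)^{1+\alpha}.$$

As $\beta\downarrow1$, which is the natural level of score accuracy, $\nu$ tends to $\max\{1/\alpha,\ L/4\}$. The Lipschitz constant of the network thus enters the *exponent* of the complexity.

### 3.3 Examples of Estimators Attaining the Bounds

The examples are analysed in Appendix C. When $s$ does not depend on $\theta$, we take $\hat\theta=\theta^*=0$.

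#### 3.3.1 Affine estimators

Affine estimators account for the first four terms of $\mathcal R$.

**Proposition 7.** $\mathcal E^{\rm det}\ge c(e^{-2T}+\gamma)+cT^{-1/2}\big(\sqrt\varepsilon+(\gamma\varepsilon)^{\alpha/(2\alpha+1)}\big)$.

#### 3.3.2 A gradient field with a bent channel

The fifth term is attained by an estimator that does not depend on time and is not tuned to one grid.

**Proposition 8.** Let $d\ge2$, $\pi_{\mathsf D}=\mathcal N(0,I_d)$, $\gamma_0\le c$, $\varepsilon\in[\gamma_0^4,1]$ and $n=T+\log(1/\gamma_0)$. There is a smooth $\mathsf K_3$-Lipschitz gradient field $s:\mathbb R^d\to\mathbb R^d$, with $s(0)=0$ and second derivatives bounded by $C$, that has the following properties.

1. The loss (1) is less than $\varepsilon$, and Assumption 4 holds.
2. For every stepsize $\gamma\in[\gamma_0,1/\log(1/\gamma_0)]$ with $\gamma_0(1+\gamma L)^J\ge n^8$,
$$W_2(\mathcal L(\widehat Y_\tau),\pi_{\mathsf D})\ge c\,n^{-12}\,\gamma_0\gamma\sqrt\varepsilon\,(1+\gamma L)^J.$$

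This field also satisfies the stronger Assumption 3.b of Bruno and Sabanis (2025), which asks for a Lipschitz Jacobian.

#### 3.3.3 A parameter that is rarely large

Let $\pi_{\mathsf D}=\mathcal N(0,I_d)$, let $c_1\in(0,1)$ be a small constant, and put $u=c_1\min\{\gamma^\alpha,\sqrt{\varepsilon/T}\}$. Choose a smooth $\Phi$ with $0\le\Phi'\le1$ such that $\Phi=0$ on $(-\infty,\gamma u/2]$, $\Phi'=1$ on $[\gamma u,\gamma u+c_1]$, and $\Phi'=0$ on $[3c_1,\infty)$. For $\theta\in\mathbb R\setminus\{0\}$ set
$$s(t,\theta,x)=-x+|\theta|\Big[u\cos\frac{2\pi(T-t)}\gamma+\frac{1+\ell(t)}2\,\Phi\Big(\frac{x_1}{|\theta|}\Big)\Big]e_1,\tag3$$
and set $s(t,0,x)=-x$. With $c_2^2=\min\{1,\varepsilon_{\rm AL}/2\}$, let $\hat\theta=\rho$ with probability $c_2^2/\rho^2$, and $\hat\theta=0$ otherwise.

**Proposition 9.** For $\rho$ large enough, Assumptions 1–4 hold and $W_2(\mathcal L(\widehat Y_\tau),\pi_{\mathsf D})\ge c\min\{1,uG/T\}$.

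## 4 Related Work and Comparison

Wasserstein analyses of SGMs differ in where they measure the score error. When it is measured at the iterates of the sampler, the regularity of the network plays no role. This is the setting of Gao et al. (2025) and Gentiloni-Silveri and Ocello (2025). In it, Zhang et al. (2026) reach accuracy $\delta$ in $\widetilde O(\sqrt d/\delta)$ steps for weakly log-concave targets. Corollary 6 shows that this complexity is not available in general under Assumption 4. It also shows that the rates of Bruno and Sabanis (2025) cannot be read as uniform complexities $\widetilde O(d/\delta^2)$ or $\widetilde O(d/\delta)$. Those authors display the dependence on $T$ explicitly, and Table 1 compares it with ours.

*Table 1. The error term that carries the exponential constant, up to polynomial factors.*

| Parameter $\hat\theta$ | Term | Matching lower bound | Reference |
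|---|---|---|---|
| Second moment | $e^{CT^{2\alpha+1}}\gamma^{1/2}$ | No | Bruno and Sabanis (2025, Theorem 19) |
| Fourth moment, and $\nabla_xs$ Lipschitz | $e^{CT^{4\alpha+1}}\gamma^{\alpha}$ | No | Bruno and Sabanis (2025, Theorem 21) |
| Second moment | $e^{\Lambda(T)}\gamma^\alpha$ | Yes (Remark 5) | Theorem 4 |
| Deterministic | $e^{LT}\gamma^2\sqrt\varepsilon$ | Yes | Theorem 2 |

The closest negative result is due to Zhou (2026). He constructs scores with small loss (1) and stable learned dynamics whose Euler schemes diverge in every $W_p$. His mechanism is the superlinear overshoot of Hutzenthaler et al. (2011), and his Lipschitz examples have constants that are not uniform along the family. Beyler and Bach (2025) also obtain explosion from non-Lipschitz estimators. We share with these works the idea of placing an instability on rare trajectories. Our examples have a fixed Lipschitz bound, which rules out the superlinear mechanism. They are also accurate along the learned dynamics, and they attain our upper bounds.

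Two tools come from earlier work. Comparing a sampler with a diffusion by a change of measure is standard (Lee et al., 2022; Chen et al., 2023). Here we stop the change of measure at a small energy and use Assumption 4 to estimate the probability of stopping. Lemma 12 applies the forward–backward martingale decomposition of Lyons and Zheng (1988). Related first-order quadrature estimates for stationary processes appear in Altmeyer and Chorowski (2018), and we claim no novelty for this technique.

We have not optimised the polynomial factors. Theorem 2 does not settle sharpness for $d=1$ or for $\varepsilon<\gamma^4$. The lower bounds concern $W_2$ and the unmodified Euler–Maruyama sampler, and they do not apply to total variation or to samplers that clip their iterates.

# Appendix

Below, $P$ denotes a deterministic quantity of the form $\bar n^C$, which may change from line to line. We write $M_B=1+|Y_0|+\sup_{t\le\tau}|B_t|$.

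## A Regularity of the Score Function

**Lemma 10.** Under Assumption 2, for $t\le\tau$ the matrix $\nabla b^*(t,x)$ is symmetric, with eigenvalues in $[-C/\eta,\ -1+Ce^{-2(T-t)}]$. Moreover $|b^*(t,x)|\le P(1+|x|)$ and $|\partial_tb^*(t,x)|\le P(1+|x|)^3$.

*Proof.* By Conforti et al. (2023, Lemma 5.9), in the form given by Bruno and Sabanis (2025, Corollary 14), there is $M_0=M_0(K,\mu,R)$ such that
$$-\nabla^2\log p_t\succeq\Big(\frac{\mu}{\mu+(1-\mu)e^{-2t}}-\frac{M_0e^{-2t}}{(\mu+(1-\mu)e^{-2t})^2}\Big)I_d\succeq(1-Ce^{-2t})I_d .$$
We keep the $R$-dependent constant $M_0$ and do not use the proxy $K+\mu$ of their Remark 15.

Put $\sigma_t^2=1-e^{-2t}$ and $\zeta=(x-e^{-t}X_0)/\sigma_t$. Let $\langle\cdot\rangle$ denote expectation under $\pi_{\mathsf D}$ reweighted by $e^{-|\zeta|^2/2}$. Then $\nabla\log p_t(x)=-\langle\zeta\rangle/\sigma_t$ and $\nabla^2\log p_t=(\operatorname{Cov}\zeta-I_d)/\sigma_t^2\succeq-I_d/\sigma_t^2$. This proves the eigenvalue bounds.

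Jensen's inequality gives $\langle e^{|\zeta|^2/2}\rangle\le e^{\mathbb E|\zeta|^2/2}$. Hence $\langle|\zeta|^k\rangle\le P(1+|x|)^k$ for $k\le3$ and $t\ge\eta$. The remaining bounds follow from $\partial_t\zeta=x/\sigma_t-\zeta/\sigma_t^2$ and $\partial_t\langle\zeta\rangle=\langle\partial_t\zeta\rangle-\operatorname{Cov}(\zeta,\zeta\cdot\partial_t\zeta)$. ∎

**Lemma 11.** Let Assumption 2 hold.

1. Suppose that $\mathrm dZ_t=(b^*(t,Z_t)+v_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$, and that $(Z',v')$ satisfies the same relation. Then, pathwise,
$$|Z_t-Z'_t|\le Ce^{-t}|Z_0-Z_0'|+C\Big(\int_0^t|v-v'|^2\Big)^{1/2}.$$
If $Z_0=Y_0$, then $\sup_{t\le\tau}|Z_t|\le PM_B+C(\int_0^\tau|v|^2)^{1/2}$.
2. Let $\gamma\le c\eta$. Suppose that $z_{k+1}=z_k+\gamma(b^*(t_k,z_k)+v_k)+\sqrt2\Delta B_k$, and that $(z',v')$ satisfies the same relation. Then
$$|z_k-z_k'|\le C|z_0-z_0'|+C\gamma\sum_{j<k}|v_j-v'_j|.$$
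If $z_0=Y_0$ and $v=0$, then $|z_k|\le PM_B$.

*Proof.* The first inequality follows from Lemma 10, Grönwall's lemma and the Cauchy–Schwarz inequality. In the discrete case, $x\mapsto x+\gamma b^*(t_k,x)$ is $(1+C\gamma e^{-2(T-t_k)})$-Lipschitz, and the product of these constants is at most $C$. For the two growth bounds, compare with $Z'=\sqrt2B$, for which $v'_t=-b^*(t,\sqrt2B_t)$. ∎

The exact reverse process started from $p_T$ has law $p_\eta$ at time $\tau$, and $W_2(p_T,\mathcal N(0,I_d))\le C\sqrt d\,e^{-T}$. Lemma 11 therefore gives
$$W_2(\mathcal L(\widetilde Y_\tau),p_\eta)\le C\sqrt d\,e^{-2T},\qquad\|Y_\tau^{\rm aux}-\widetilde Y_\tau\|\le C\sqrt\varepsilon .\tag4$$

## B A Quadrature Estimate

**Lemma 12.** Let $a(t,x)$ be continuous and $\Gamma$-Lipschitz in $x$, with $\Gamma\ge1$. Let $\mathrm dZ_t=a(t,Z_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $Z_0=Y_0$. For $k\le J$,
$$\Big\|\int_0^{t_k}\big[a(\underline t,Z_t)-a(\underline t,Z_{\underline t})\big]\mathrm dt\Big\|\le\gamma\Gamma\Big(\int_0^{t_k}\|a(t,Z_t)\|\,\mathrm dt+C\Gamma T^{3/2}\sqrt d\Big).$$

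*Proof.* Let $\varrho_t$ be the density of $Z_t$. For $v\in\mathbb R^d$, the process $Z+v$ has drift $a(t,\cdot-v)$ and initial law $\mathcal N(v,I_d)$. By Girsanov's theorem, its relative entropy with respect to $Z$ is at most $|v|^2(\frac12+\frac14\Gamma^2T)$. This quantity bounds $\int(\sqrt{\varrho_t(x-v)}-\sqrt{\varrho_t(x)})^2\mathrm dx$. Hence $\sqrt{\varrho_t}\in H^1$ and
$$\|\nabla\log\varrho_t(Z_t)\|^2\le d(2+\Gamma^2T).\tag5$$
In particular $\nabla\varrho\in L^1([0,\tau]\times\mathbb R^d)$. For a Lipschitz drift, this implies that $\check Z_r=Z_{\tau-r}$ is a diffusion with noise coefficient $\sqrt2$ and drift $(-a+2\nabla\log\varrho)(\tau-r,\cdot)$ (Millet et al., 1989).

It suffices to prove the estimate with the integrands $a(t_j,\cdot)$ replaced by smooth $\Gamma$-Lipschitz maps $\varphi_j$, since mollifications converge uniformly. Apply Itô's formula to $\varphi_j(Z)$ and to $\varphi_j(\check Z)$, and subtract. The Laplacian terms cancel, leaving
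$$2\big(\varphi_j(Z_t)-\varphi_j(Z_{t_j})\big)=\int_{t_j}^t\nabla\varphi_j(Z_r)\,\mathrm dZ_r-\int_{\tau-t}^{\tau-t_j}\nabla\varphi_j(\check Z_r)\,\mathrm d\check Z_r .$$
For $r\in[t_j,t_{j+1})$ put $H_r=(t_{j+1}-r)\nabla\varphi_j(Z_r)$. This matrix is adapted in both time directions and has operator norm at most $\gamma\Gamma$. By the stochastic Fubini theorem, the integral to be estimated equals
$$\tfrac12\int_0^{t_k}H_r\,\mathrm dZ_r-\tfrac12\int_{\tau-t_k}^\tau H_{\tau-r}\,\mathrm d\check Z_r.$$
The drift parts add up to $\int_0^{t_k}H_r(a-\nabla\log\varrho)(r,Z_r)\,\mathrm dr$. Each martingale part has $L^2$ norm at most $\gamma\Gamma\sqrt{dT}$. Now apply (5). ∎

## C Further Details on the Examples

### C.1 Proof of Proposition 7

For $\pi_{\mathsf D}=\mathcal N(0,I_d)$ and $s=-x$, each coordinate of $\widehat Y_\tau$ has variance $1+\frac\gamma{2-\gamma}(1-(1-\gamma)^{2J})$. The error is therefore at least $c\gamma$.

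Next take $\pi_{\mathsf D}=\mathcal N(me_1,I_d)$ with $m=\min\{1,\mathsf K_1\}$, and its exact score $s=-x+me^{-t}e_1$. The first coordinate of $\widehat Y_\tau$ has mean
$$2\gamma me^{-\eta}\sum_{i<J}(1-\gamma)^ie^{-\gamma(i+1)}\le me^{-\eta}\frac{\gamma}{\sinh\gamma}(1-e^{-2\tau}).$$
The corresponding mean under $p_\eta$ is $me^{-\eta}$, so the error is at least $ce^{-2T}$.

Finally, take the standard Gaussian and $s=-x+v(T-t)e_1$, where $v(t)=(u-\mathsf K_1\operatorname{dist}(t,\gamma\mathbb Z)^\alpha)_+$. The score error is
$$\int_0^\tau v^2\le Tu^2\min\{1,\ 2(u/\mathsf K_1)^{1/\alpha}/\gamma\}.$$
This is less than $\varepsilon$ for $u=c\max\{(\varepsilon/T)^{1/2},(\gamma\varepsilon/T)^{\alpha/(2\alpha+1)}\}$. Since $v(t_k)=u$, the output has first-coordinate mean $2u(1-(1-\gamma)^J)\ge u$. ∎

### C.2 Proof of Proposition 8

We construct the drift in the first two coordinates $(x,y)$ and use the exact score in the others. Since $\gamma_0\le c$, we may take $n$ larger, and $\gamma$ smaller, than any given constant.

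**Construction.** Set
$$\lambda=L-\tfrac1n\ge3,\qquad\omega=n^{-2},\qquad A=n^3,\qquad\rho=\frac{n^6}{\gamma_0},\qquad p=\frac{\varepsilon}{n^5\rho^2}.$$
Define $a>0$ by $\frac{a^2}2(1+\frac1\lambda)=\log\frac1p$, and put $x_*=a(1+\frac1\lambda)$. Since $\varepsilon\ge\gamma_0^4$, we have $p\le\varepsilon^{3/2}n^{-17}$. Using also $(a-1)^2\ge\frac89a^2-8$, we obtain
$$\log\tfrac1p\le17\log n+6\log\tfrac1{\gamma_0},\qquad x_*\le C\sqrt n,\qquad e^{-(a-1)^2/2}\le Cp^{2/3}\le C\varepsilon n^{-11}.\tag6$$

Let $f$ and $F$ be the convolutions of
$$f_0(x)=\max\{-x,\ \min(\lambda(x-x_*),\rho)\},\qquad F_0(z)=\max\{-z,\ \lambda z-(\lambda+1)A\}$$
with a fixed smooth even probability density supported in $[-1,1]$. They have the following properties.

- Both $f'$ and $F'$ take values in $[-1,\lambda]$, and $|f''|,|F''|\le C$.
- $f(x)\ge-x$, with equality for $x\le a-1$. Also $f(x)\ge\lambda(x-x_*)$ for $x\le\rho/\lambda$.
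- $f\le\rho$ on $[0,\infty)$, $f\ge\rho/3$ on $[\rho/(2\lambda),\infty)$, and $f=\rho$ on $[\rho,\infty)$.
- $F(z)=-z$ for $z\le A-1$, and $F(z)\ge\lambda z-CA$ for all $z$.

Fix a smooth nonzero $g\ge0$ supported in $(2,3)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The centre of the channel is the graph of $h(x)=-\omega\rho\,g(x/\rho)$, and $z=y-h(x)$ is the offset from it. Note that $|h^{(j)}|\le C\omega\rho^{1-j}$ for $j\le4$. With $\widetilde F$ a primitive of $F$, define
$$Q(x,y)=\widetilde F(z)-\widetilde F(y)+\rho h'(x)z,\qquad\Psi(x,y)=\int_0^x(f+\rho h'^2)+\widetilde F(y)+\chi(y/\rho)\,Q(x,y).$$
Let $b=\nabla\Psi$ and $s=(b-\mathrm{id})/2$. Then $s(0)=0$.

**Regularity.** On $\{|y|\le2\rho\}$ we have $|F(z)|+|z|\le C\rho$, and
$$\partial_xQ=-h'F(z)+\rho h''z-\rho h'^2,\qquad\partial_yQ=F(z)-F(y)+\rho h'.$$
On this set it follows that $|Q|\le C\omega\rho^2$, $|\nabla Q|\le C\omega\rho$ and $|\partial_{xx}Q|+|\partial_{xy}Q|\le C\omega$. Also $\partial_{yy}Q=F'(z)-F'(y)$, and the third derivatives of $Q$ are bounded by $C$. Consequently $\Psi$ has third derivatives bounded by $C$, and
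$$\nabla^2\Psi=\operatorname{diag}\big(f'(x),\ \chi F'(z)+(1-\chi)F'(y)\big)+O(\omega).$$
The eigenvalues lie in $[-1-C\omega,\lambda+C\omega]\subset[1-2\mathsf K_3,1+2\mathsf K_3]$, so $s$ is $\mathsf K_3$-Lipschitz.

If $x\notin(2\rho,3\rho)$, then $b=(f(x),F(y))$. If $|y|\le\rho$, then
$$b_1=f(x)-h'F(z)+\rho h''z,\qquad b_2=F(z)+\rho h',\qquad b_2-h'b_1=(1+h'^2)F(z)-\rho h'h''z.\tag7$$
The last identity uses $f=\rho$ on the support of $h$.

Let $\mathcal G$ be the event that $|x_0|+|y_0|+\sup_{t\le\tau}|(B_t^1,B_t^2)|\le n^2$. Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le Ce^{-n^2}$.

**Upper bound on the score errors.** Here $w=b+\mathrm{id}$. It satisfies $|w|\le C(|x|+|y|)$ and vanishes on $\{x\le a-1,\ y\le A-1\}$. By (6), the loss (1) is at most $CTa^2e^{-(a-1)^2/2}\le C\varepsilon/n$.

Now let $(x_t,y_t)$ be the auxiliary process. Let $\sigma_1$ be the first time at which $x_t\ge x_*$. Before $\sigma_1$, the process $x_t$ is the one-dimensional diffusion with drift $f$. Put $V(x)=-\int_0^xf\le x^2/2$. The measure $e^{-V}\mathrm dx$ is invariant for that diffusion and dominates its initial law. So its density is at most $e^{-V}$ at all times.

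We have $\int|f-f_0|\le C$ and $-\int_0^{x_*}f_0=\log\frac1p$. Hence $V\ge\frac12(a-1)^2-C$ on $[a-1,x_*]$. On $[x_*-1,x_*]$ we have $V\ge\log\frac1p-C$ and $|f|\le C$. Apply Itô's formula to a smooth function that rises from $0$ to $1$ on this last interval. This gives
$$\mathbb P(\sigma_1\le\tau)\le\mathbb P(x_0\ge x_*-1)+CTp\le CTp .$$

Let $\sigma_2$ be the first time at which $|z_t|\ge A-1$. Before $\sigma_2$ we have $|y_t|\le\rho$, so (7) gives
$$\mathrm dz_t=-\big[(1+h'^2+\rho h'h'')z_t+h''\big]\mathrm dt+\sqrt2\,(\mathrm dB_t^2-h'\,\mathrm dB_t^1).$$
The drift of $e^{z_t^2/16}$ is then at most $(-z_t^2/32+|z_t|/8+1/4)e^{z_t^2/16}\le C$. On $\{x_0\le2\rho\}\supset\mathcal G$ we have $z_0=y_0$. Therefore $\mathbb P(\mathcal G,\ \sigma_2\le\tau)\le CTe^{-(A-1)^2/16}$.

Consider the event $\mathcal G\cap\{\sigma_2>\tau\}$, whose complement has probability at most $Ce^{-n^2}$. On it, $w=(f(x_t)+x_t,0)$ whenever $x_t\le2\rho$. Moreover $b_1\le2\rho$ whenever $x_t\ge0$, so $x_t\le3\rho T$ and $|w|\le C\rho T$ throughout. On the complement we use the Cauchy–Schwarz inequality and the bound $\mathbb E|w|^4\le e^{CT}$. Splitting the time integral at $\sigma_1$, we find
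$$\mathbb E\int_0^\tau|w(Y_t^{\rm aux})|^2\mathrm dt\le CTx_*^3e^{-(a-1)^2/2}+CT^4\rho^2p+Ce^{Cn-n^2/2}\le\frac{C\varepsilon}n .$$
This proves part 1.

**The scheme enters the channel.** From now on $(x_k,y_k)$ denotes the Euler scheme. Let $q=1+\gamma\lambda$, and let $k_0$ be the least integer with $q^{k_0}\ge n\rho$. Since
$$q^J\ge(1-\gamma/n)^J(1+\gamma L)^J\ge c(1+\gamma L)^J\ge cn^2\rho,\tag8$$
we have $k_0+8/\gamma\le J$. The Gaussian variable
$$S=x_0-x_*+\sqrt2\sum_{j<k_0}q^{-j-1}\Delta B_j^1$$
has mean $-x_*$ and variance
$$1+\frac{1-q^{-2k_0}}{\lambda(1+\gamma\lambda/2)}\ge\Big(1+\frac1\lambda\Big)(1-C\gamma).$$
Also $x_*^2/(2(1+1/\lambda))=\log\frac1p$. The Gaussian lower tail bound, (6) and $\gamma\le1/\log(1/\gamma_0)$ give
$$\mathbb P(S\ge1/n)\ge c\,x_*^{-1}p^{1+C\gamma}\ge cp/n .$$
Since $p\ge e^{-Cn}$, the event $\mathcal G\cap\{S\ge1/n\}$ also has probability at least $cp/n$. We work on this event. On it, the noise accumulated between any two times is at most $3n^2$.

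If $x_j\le\rho/\lambda$ for all $j<k_0$, the linear lower bound on $f$ gives $x_{k_0}\ge q^{k_0}S\ge\rho$. So in every case $x_k>\rho/\lambda$ for some $k\le k_0$. From then on, until it reaches $\rho$, the sequence stays above $\rho/(2\lambda)$ and has drift at least $\rho/3$. The first index $k_1$ with $x_{k_1}\ge\rho$ therefore satisfies
$$k_1\le k_0+4/\gamma,\qquad x_{k_1}\le\rho+\gamma\rho+3n^2<2\rho .$$
For $k<k_1$ we have $y_{k+1}=(1-\gamma)y_k+\sqrt2\Delta B_k^2$ as long as $y_k\le A-1$. Summation by parts and induction give $|y_k|\le4n^2$ for all $k\le k_1$.

**The scheme leaves the channel at the bend.** Let $k_2=k_1+\lceil3/\gamma\rceil$ and $m=\omega\gamma\rho\ge n^4$. For $k_1\le k\le k_2$ put
$$\bar x_k=x_{k_1}+\gamma\rho(k-k_1),\qquad\bar y_k=h(\bar x_k),\qquad r_k=\bar x_k/\rho .$$
By (7), $b(\bar x_k,\bar y_k)=(\rho,\rho h'(\bar x_k))$. So $D_k=(x_k-\bar x_k,\ y_k-\bar y_k)$ satisfies
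$$D_{k+1}=D_k+\gamma\big(b(x_k,y_k)-b(\bar x_k,\bar y_k)\big)+\sqrt2\Delta B_k+(0,\kappa_k),$$
where, by Taylor's formula,
$$\kappa_k=\gamma\rho h'(\bar x_k)-h(\bar x_{k+1})+h(\bar x_k)=\tfrac12m\gamma\big(g''(r_k)+O(\gamma)\big).$$
This stretch lasts at most four units of time. Grönwall's lemma gives $|D_k|\le C(n^2+m)\le Cm\le\rho/4$. In particular $|y_k|\le\rho$, and (7) yields
$$b_2(x_k,y_k)-b_2(\bar x_k,\bar y_k)=F(y_k-h(x_k))+\rho\big(h'(x_k)-h'(\bar x_k)\big)\ge\lambda(y_k-\bar y_k)-CA-C\omega m .$$
Iterate this inequality and sum the noise by parts. Since $\bar y_{k_2}=0$, we get
$$y_{k_2}\ge\frac m2\,\gamma\sum_{k=k_1}^{k_2-1}q^{k_2-k-1}g''(r_k)-C(n^2+A+\omega m+\gamma m).$$
The points $r_k$ have spacing $\gamma$, with $r_{k_1}<2$ and $r_{k_2}\ge4$. Also $q^{k_2-k-1}=e^{\lambda(r_{k_2}-r_k)}(1+O(\gamma))$. Two integrations by parts show that
$$\gamma\sum_kq^{k_2-k-1}g''(r_k)=\int e^{\lambda(r_{k_2}-r)}g''(r)\,\mathrm dr+O(\gamma)=\lambda^2\int e^{\lambda(r_{k_2}-r)}g(r)\,\mathrm dr+O(\gamma)\ge c .$$
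Since $n^2+A\le2m/n$, we conclude that $y_{k_2}\ge cm$.

**Amplification.** We have $x_{k_2}\ge15\rho/4$, and $b_1=\rho$ for $x\ge3\rho$. So $x_k>3\rho$ for all $k\ge k_2$, and hence $y_{k+1}\ge qy_k-C\gamma A+\sqrt2\Delta B_k^2$. Using $q^{k_2}\le Cn\rho$ and (8),
$$y_J\ge q^{J-k_2}(y_{k_2}-CA-Cn^2)\ge c\,n^{-3}\gamma q^J\ge cn^5 .$$
The 1-Lipschitz test function $(y-n)_+$ now gives
$$W_2(\mathcal L(\widehat Y_\tau),\pi_{\mathsf D})\ge c\sqrt{p/n}\;n^{-3}\gamma q^J-e^{-n^2/4}.$$
The last term is negligible because $p\ge e^{-Cn}$. Substituting $\sqrt p=\gamma_0\sqrt\varepsilon\,n^{-17/2}$ and using (8) proves part 2. ∎

### C.3 Proof of Proposition 9

The Jacobian of (3) in $x$ is diagonal, with entries in $[-1,\mathsf K_3(1+2t^\alpha)]$. Since $0\le\Phi\le3c_1$ and $|z\Phi'(z)|\le3c_1$, the Lipschitz constant in $\theta$ is at most $Cc_1(1+t^\alpha)$. Since $u\le c_1\gamma^\alpha$, the Hölder constant in $t$ is at most $Cc_1|\theta|$. Changing $x$ and $\theta$ at the smaller of the two times gives Assumption 3 for small $c_1$. Assumption 1 holds with $\theta^*=0$, which has zero loss.

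Condition on $\hat\theta=\rho$ and divide the first coordinate by $\rho$. The rescaled drift is
$$-z+2u\cos(2\pi t/\gamma)+(1+\ell(T-t))\Phi(z),$$
which does not depend on $\rho$, while the initial value and the noise are of order $1/\rho$. By Grönwall's lemma, as $\rho\to\infty$ the rescaled diffusion and scheme converge in $L^2$, uniformly on $[0,\tau]$, to their noiseless versions started at $0$.

With $\Omega=2\pi/\gamma$, the function
$$z(t)=\frac{2u(\cos\Omega t+\Omega\sin\Omega t-e^{-t})}{1+\Omega^2}$$
solves the noiseless equation without the $\Phi$ term. Since $z(t)\le\gamma u/\pi$, we have $\Phi(z(t))=0$, so $z$ solves the full noiseless equation. The score error in Assumption 4 therefore converges to a limit that is at most $c_2^2u^2T<\varepsilon$.

Let $z_j$ be the noiseless scheme and put $\zeta_j=z_j-\gamma u$. Then $\zeta_1=\gamma u$, and inductively $\zeta_j\ge0$ and
$$\zeta_{j+1}=(1-\gamma)\zeta_j+\gamma u(2-\gamma)+\gamma(1+\ell_j)\Phi(z_j)\ge(1+\gamma\ell_j)\min(\zeta_j,c_1)+\gamma u .$$
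Since $\sum_{j<J}\gamma\ell_j\prod_{j<i<J}(1+\gamma\ell_i)=G-1$, it follows that
$$z_J\ge\min\{c_1,\ u(G-1)/\ell(T)\}.$$
The test function $(x_1-\sqrt\rho)_+$ shows that $\liminf_{\rho\to\infty}W_2(\mathcal L(\widehat Y_\tau),\pi_{\mathsf D})\ge c_2z_J$. Finally, $G\ge2$ and $\ell(T)\le CT$. ∎

## D Proof of the Main Results

### D.1 Proof of Theorem 2

For part 2, Proposition 7 gives the first four terms of $\mathcal R$. If $\gamma(1+\gamma L)^J\ge n^8$, Proposition 8 with $\gamma_0=\gamma$ gives the fifth. Otherwise the fifth term is at most $n^8\gamma$, which Proposition 7 already covers.

We turn to part 1. The exponent in the hypothesis $\gamma\le\bar n^{-C}$ is chosen last, so that $P\gamma$ is small for each of the finitely many quantities $P$ below.

A deterministic $\hat\theta$ satisfies $|\hat\theta|\le C$. So $b$ is $\alpha$-Hölder in $t$ with constant $C$, uniformly in $x$. Comparing $s(t,\hat\theta,\cdot)$ with the $\mathsf K_3$-Lipschitz map $s(0,\hat\theta,\cdot)$ gives
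$$|b(t,x)-b(t,\bar x)|\le\min\{CT|x-\bar x|,\ L|x-\bar x|+CT\},\qquad|b(t,x)|\le L|x|+CT.\tag9$$
In particular, $|\widehat Y_t|\le PM_Be^{Lt}$.

**The scheme with the exact score.** Let $\bar Y_k$ be the Euler scheme for $b^*$, driven by the same $Y_0$ and $B$. By Lemma 11, both $|\bar Y_k|$ and $|\widetilde Y_t|$ are at most $PM_B$. Put
$$R_k=\int_0^{t_k}\big[b^*(t,\widetilde Y_t)-b^*(\underline t,\widetilde Y_{\underline t})\big]\mathrm dt.$$
Lemmas 10 and 12 give $\|R_k\|\le P\gamma$. The sequence $\widetilde Y_{t_k}-R_k$ satisfies the recursion of Lemma 11 with $|v_k|\le P|R_k|$. Hence $\|\widetilde Y_\tau-\bar Y_J\|\le P\gamma$. By (4), it remains to estimate $\|\widehat Y_\tau-\bar Y_J\|$.

**A stopped change of measure.** Let $u_t=b(\underline t,\widehat Y_{\underline t})-b(t,\widehat Y_t)$ and
$$\sigma=\inf\Big\{t\le\tau:\int_0^t|u|^2=\bar n^{-4}\Big\},\qquad\inf\emptyset=\infty .$$
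Let $Z$ solve $\mathrm dZ_t=(b(t,Z_t)+u_t\mathbf 1_{t<\sigma})\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $Z_0=Y_0$. Then $Z=\widehat Y$ on $[0,\sigma\wedge\tau]$. Define $\mathbb Q$ by
$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\exp\Big(\frac1{\sqrt2}\int_0^{\sigma\wedge\tau}u\cdot\mathrm dB+\frac14\int_0^{\sigma\wedge\tau}|u|^2\Big).$$
By Girsanov's theorem, $Z$ has under $\mathbb Q$ the law of $Y^{\rm aux}$.

Let $\mathcal G$ now be the event on which
$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}\le3,\qquad M_B\le\bar n^3,\qquad\sup_{t\le\tau}|B_t-B_{\underline t}|\le\bar n^3\sqrt\gamma .$$
The martingale in the density has quadratic variation at most $\bar n^{-4}$, and $J\le\bar ne^{\bar n}$. The exponential martingale inequality and a union bound give $\mathbb P(\mathcal G^c)\le Ce^{-\bar n^2}$. By Hölder's inequality,
$$\|(\widehat Y_\tau-\bar Y_J)\mathbf 1_{\mathcal G^c}\|\le Pe^{L\bar n-\bar n^2/4}\le P\gamma.\tag{10}$$

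Put $\Xi=\int_0^\tau|w(t,Z_t)|^2\mathrm dt$. Assumption 4 gives
$$\mathbb E[\Xi\mathbf 1_{\mathcal G}]\le3\,\mathbb E_{\mathbb Q}\Xi\le12\varepsilon.\tag{11}$$
On $\mathcal G$, (9) and Lemma 11 give
$$|u_t|\le P\big(\sqrt\gamma+\gamma|\widehat Y_{\underline t}|\big),\qquad|\widehat Y_t|\le Pe^{Lt},\qquad\sup_t|Z_t|\le P_1(1+\sqrt\Xi),\tag{12}$$
where $P_1$ is a fixed power of $\bar n$.

**Paths on which the change of measure stops.** On $\mathcal G\cap\{\sigma\le\tau\}$, the first bound in (12) forces $\max_{t_j<\sigma}|\widehat Y_{t_j}|\ge1/(P\gamma)$. The other two bounds then give
$$e^{-L\sigma}\le P\gamma,\qquad\sqrt\Xi\ge\frac1{P\gamma}>1 .$$
By (11), this event has probability at most $P\gamma^2\varepsilon$. On it, (9) and Grönwall's lemma yield
$$|\widehat Y_\tau-Z_\tau|\le\int_\sigma^\tau e^{L(\tau-t)}(CT+|u_t|)\,\mathrm dt\le P\big(e^{L(\tau-\sigma)}+\gamma e^{L\tau}\big)\le P\gamma e^{LT}.$$
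Hence $\|(\widehat Y_\tau-Z_\tau)\mathbf 1_{\mathcal G}\|\le P\gamma^2\sqrt\varepsilon\,e^{LT}$. On $\mathcal G\cap\{\Xi>1\}$ we also have $|Z_\tau|+|\bar Y_J|\le P\sqrt\Xi$. Together with (11), this gives
$$\|(\widehat Y_\tau-\bar Y_J)\mathbf 1_{\mathcal G\cap\{\Xi>1\}}\|\le P\sqrt\varepsilon\,(1+\gamma^2e^{LT}).\tag{13}$$

**The remaining paths.** On $\mathcal H=\mathcal G\cap\{\Xi\le1\}$ we have $\sigma=\infty$, $\widehat Y=Z$ and $\sup_t|\widehat Y_t|\le2P_1$. By Lemma 11, on this event
$$|\widehat Y_\tau-\bar Y_J|\le P\gamma+C\gamma\sum_{k=1}^{J-1}|w(t_k,\widehat Y_{t_k})|.\tag{14}$$
We must pass from the time integral in (11) to the values at grid points.

Fix $k\ge1$ and let $\mathcal A_k=\{\max_{j<k}|\widehat Y_{t_j}|\le2P_1\}$, an event determined at time $t_{k-1}$. On $\mathcal A_k\cap\mathcal G$, the first bound in (12) gives $\sigma>t_k$, so $\widehat Y=Z$ on $[0,t_k]$. On the same event, $\widehat Y_{t_k}$ lies in the ball $\mathcal B_k$ of centre $\widehat Y_{t_{k-1}}$ and radius $P_2\sqrt\gamma$, where $P_2$ is a fixed power of $\bar n$.

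Given the past at time $t_{k-1}$, the increment $\widehat Y_{t_{k-1}+r}-\widehat Y_{t_{k-1}}$ has law $\mathcal N(rv,2rI_d)$ for $r\le\gamma$, and $|v|\le P$ on $\mathcal A_k$. The derivative in $r$ of its log-density at a point $\xi$ is
$$-\frac d{2r}+\frac{|\xi|^2}{4r^2}-\frac{|v|^2}4 .$$
For $r\in[\gamma/2,\gamma]$ and $|\xi|\le P_2\sqrt\gamma$, its absolute value is at most $P_3/\gamma$, where $P_3\ge2$ is a fixed power of $\bar n$.

Let $0<h\le\gamma/P_3$ and $t\in[t_k-h,t_k]$. On $\mathcal A_k$, the conditional densities of $\widehat Y_{t_k}$ and $\widehat Y_t$ differ on $\mathcal B_k$ by a factor of at most $3$. Therefore
$$\mathbb E\big[|w(t,\widehat Y_{t_k})|^2\mathbf 1_{\mathcal H}\big]\le3\,\mathbb E\big[|w(t,\widehat Y_t)|^2\mathbf 1_{\mathcal A_k}\mathbf 1_{\mathcal B_k}(\widehat Y_t)\big]\le3\,\mathbb E\big[|w(t,Z_t)|^2\mathbf 1_{\mathcal G}\big]+Pe^{-\bar n^2}.$$
By Lemma 10 and the Hölder bound on $b$, we have $|w(t_k,x)-w(t,x)|\le Ph^\alpha$ for $|x|\le2P_1$. Average over $t\in[t_k-h,t_k]$, sum over $k$, and use (11). This gives
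$$\gamma\sum_{k=1}^{J-1}\mathbb E\big[|w(t_k,\widehat Y_{t_k})|^2\mathbf 1_{\mathcal H}\big]\le\frac{C\gamma\varepsilon}h+Ph^{2\alpha}+P\gamma^2 .$$
Choose $h=\min\{\gamma/P_3,\ (\gamma\varepsilon)^{1/(2\alpha+1)}\}$. By (14) and the Cauchy–Schwarz inequality,
$$\|(\widehat Y_\tau-\bar Y_J)\mathbf 1_{\mathcal H}\|\le P\big(\gamma+\sqrt\varepsilon+(\gamma\varepsilon)^{\frac\alpha{2\alpha+1}}\big).\tag{15}$$

**Final upper bound.** Add (10), (13), (15) and the error of the exact-score scheme, and apply (2). ∎

### D.2 Proof of Theorem 4

The lower bound follows from Proposition 9. For the upper bound, by (4) it suffices to estimate $D_k=Y^{\rm aux}_{t_k}-\widehat Y_{t_k}$ at $k=J$.

Condition on $\hat\theta$, and put $\Theta=1+|\hat\theta|$ and $I(t)=\int_0^t\ell(T-r)\,\mathrm dr$. Since $|b(t,0)|\le CT\Theta$, Grönwall's lemma gives
$$\|b(t,Y_t^{\rm aux})\|\le CT^3(\sqrt d+\Theta)e^{I(t)}.$$
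Let $R_k=\int_0^{t_k}[b(t,Y^{\rm aux}_t)-b(\underline t,Y^{\rm aux}_{\underline t})]\,\mathrm dt$. The Hölder bound in time and Lemma 12 with $\Gamma=\ell(T)\le CT$ give
$$\|R_k\|\le CT^5(\Theta\gamma^\alpha+\sqrt d\,\gamma)\,e^{I(t_k)}.$$

We have $|D_k|\le|R_k|+\gamma\sum_{j<k}\ell_j|D_j|$. Since $\ell(T-\cdot)$ is decreasing, $\prod_{j<i<J}(1+\gamma\ell_i)\le e^{I(\tau)-I(t_j)}$. The discrete Grönwall lemma therefore yields
$$\|D_J\|\le\|R_J\|+\gamma\sum_{j<J}\ell_j\|R_j\|\,e^{I(\tau)-I(t_j)}\le CT^7(\Theta\gamma^\alpha+\sqrt d\,\gamma)\,e^{\Lambda(T)}.$$
Square this and integrate over $\hat\theta$, using $\mathbb E\Theta^2\le C$. ∎

### D.3 Proof of Corollary 6

Write $l=\log(1/\delta)$. For the upper bounds, take $T=l/2+\sqrt l$ and fix any $\iota>0$. Theorem 2 with $\gamma\asymp\delta^{\nu+\iota}$ gives $\mathcal E^{\rm det}=o(\delta)$. Theorem 4 with $\gamma^\alpha\asymp\delta^2e^{-\Lambda(T)}$ gives $\mathcal E^{\rm rnd}=o(\delta)$. In both cases $J\le T/\gamma$.

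For the lower bounds, note that $J\ge1/\gamma$. By Proposition 7, an error of at most $\delta$ forces $\gamma\le C\delta$ and $T\ge l/2-C$. In particular $\varepsilon\ge\gamma^4$ for small $\delta$.

In the deterministic case we may assume $\gamma\ge\delta^{\nu}$, since otherwise there is nothing to prove. Part 2 of Theorem 2 and $(1+\gamma L)^J\ge e^\tau$ then force $T=O(l)$. So $n=O(l)$, and (2) gives
$$\gamma+(\gamma\delta^{2\beta})^{\frac\alpha{2\alpha+1}}+\gamma^2\delta^{\beta-L/2}\le\delta^{1-o(1)}.$$
This says that $\gamma\le\delta^{\nu-o(1)}$.

In the random case, Theorem 4 gives $\min(\gamma^\alpha,\delta^\beta)\le CT^2\delta/G$. If $T\ge l^3$, then $G\ge e^\tau$ yields $\log(1/\gamma)\ge cl^3$, which exceeds the claimed value. If $T<l^3$, then (2) applies, and $CT^2\delta/G<\delta^\beta$ for small $\delta$. Hence
$$\alpha\log\frac1\gamma\ge\Lambda(T)-O(\log l)\ge(1-o(1))\,\frac{4\mathsf K_3}{1+\alpha}\Big(\frac l2\Big)^{1+\alpha}.\qquad∎$$
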